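\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\Prg}{\mathcal{A}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Sem}{\mathit{Sem}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Leaf}{\mathit{Leaf}}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}}

\title{Proof-Size Bounds for SMT-based\\Model Checking of Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proof-Size Bounds for Model Checking Recursive Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a modular algorithm for the safety of recursive programs whose cost is
governed by the size of procedure summaries. Consider a program with $N$
procedures over a decidable theory, a bound on its call-stack, and a known bound
$t$ on the number of distinct calls in a counterexample. Suppose that some family
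of summary facts admitting no spurious counterexample can be written in $s$ bits.
Then the algorithm decides bounded safety with $O((N+t)s)$ SMT queries, each
about a single procedure body. For a safe instance, $s$ is simply the size of the
smallest bounded proof. Neither interpolation nor quantifier elimination is used.

An unbounded version finds a counterexample whenever one exists, provided its
language of facts can express the bounded semantics. It decides Boolean Programs
with $k$ parameters per procedure and $E$ call-graph edges in $O((N+E)2^k)$
queries, against the bound of $O(N^2 2^{2k})$ rule applications for \alg{RecMC}.
For Booleans and Linear Arithmetic, a randomized version of the bounded algorithm
with a SAT oracle takes expected time polynomial in the input size, $t$, $s$ and
the bit length of the solver's models. Finally, algorithms that see the bodies
only through queries need $\Omega(ts)$ of them for a suitable language of facts.
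For circuits this holds up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

A recursive program is \emph{safe} if none of its executions violates a given
assertion. The standard way to establish safety is to find, for each procedure, a
\emph{summary} of its input-output behavior. For Boolean Programs, exact
summaries can be tabulated in time polynomial in the number of
states~\cite{rhs,bebop}. Over richer theories safety is undecidable. There, one
solves a sequence of \emph{bounded} problems with an SMT solver, in the hope that
approximate summaries suffice.

The algorithm \alg{RecMC} of Komuravelli, Gurfinkel and Chaki~\cite{kgc}, which
underlies \alg{Spacer}, does this one procedure at a time. Their main result
combines two guarantees. First, bounded safety is decided, so that every
counterexample is eventually found. With quantified facts, their analysis gives
$O(n\,c^n (Np)^{O(n^2)})$ rule applications for stack bound $n$, where there are
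$N$ procedures, at most $p$ paths per procedure and at most $c$ calls per path.
Second, Boolean Programs with at most $k$ parameters per procedure are decided in
$O(N^2 2^{2k})$ rule applications. To keep the facts quantifier-free, they use
Model Based Projection (MBP). Tsukada and Unno later gave a counterexample to the
claimed refutational completeness of \alg{Spacer} and designed complete
variants~\cite{tu22,tu24}.

These guarantees do not improve when the program has a short proof, although
short proofs are the reason for approximating summaries. There is also a known
obstacle. Feldman et al.~\cite{fiss} showed that finding an inductive invariant
of polynomial length can take exponentially many queries. The polynomial bounds
that we know of concern transition systems and restricted forms of
invariants~\cite{fence,monotone,chlr}.

In this paper we show that, for \emph{bounded} safety, a short proof always
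helps, whatever its form. Our algorithm \alg{BndVote} makes at most
\[
  5\,(N+3t)\,s
\]
queries, each about one procedure body. Here $t$ is a given bound on the number
of distinct calls in a counterexample; $t=1+c+\dots+c^n$ always works. For a safe
instance, $s$ is the number of bits in the smallest bounded proof. It is
therefore at most the size of the summary facts that \alg{RecMC} would compute
with the best possible interpolants. For an unsafe instance, $s$ is the size of
the smallest summary facts that admit no spurious counterexample. The algorithm
is not given $s$, and the bound holds whichever models the solver returns.

The method builds on the halving algorithm of learning theory~\cite{littlestone}.
Plain halving fails here, because a counterexample to induction does not say
which of its states is misclassified~\cite{ice,fiss}. Our main observation is
that a counterexample with $t$ calls consists of only $t$ implications. Hence it
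suffices to collect the implications that refute a $1/(2t)$ fraction of the
candidate summaries. Afterwards, a vote of the remaining candidates proves
bounded safety, guides a search to a counterexample, or exposes a spurious
counterexample that at most half of the candidates survive.

Our contributions are: (a) the bound above, for every decidable theory and every
language of facts; (b) an unbounded algorithm \alg{VoteMC} that is refutationally
complete when the language can express the bounded semantics, obeys similar
bounds, and needs $O((N+E)2^k)$ queries on Boolean Programs with $E\le N^2$
call-graph edges; (c) for Booleans and Linear Arithmetic, a randomized version
whose queries and expected running time, relative to a SAT oracle, are polynomial
in the input size, $t$, $s$ and the length of models; and (d) lower bounds
showing that the product $ts$ cannot be improved in general by algorithms that
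see the bodies only through queries. The worst-case Boolean bound in (b) comes
from interleaving classical tabulation~\cite{rhs,bebop}. The bounds in terms of
$s$ are the new part, and they can be exponentially smaller.

\section{Overview}

View a program as a set of ground implications, or \emph{steps}, of the form
$x\leftarrow Y$. A step says that a procedure can have the input-output behavior
$x$ if its callees can have the behaviors in $Y$. A candidate summary is a set of
behaviors. It \emph{violates} the step if it contains $Y$ but not $x$.

It is tempting to take the majority vote of all candidates, look for a step that
the vote violates, and discard the candidates that violate this step. But suppose
that the steps form a chain $x_{i+1}\leftarrow x_i$ and that the $i$-th candidate
is $\{x_0,\dots,x_i\}$. The majority violates the middle step, and only one
candidate is discarded.

A round of \alg{BndVote} has three parts. It starts with $r$ candidates.
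\begin{enumerate}
\item While some step is violated by at least $r/(2t)$ remaining candidates,
discard them. This happens at most $2t$ times.
\item If more than $r/2$ remaining candidates exclude the error, answer SAFE.
Each of them would violate one of the at most $t$ steps of a counterexample, and
part~1 has made this impossible.
\item Otherwise, grow a counterexample downwards from the error, one call at a
time, such that at most $r/2$ remaining candidates object to its open calls. If
this gets stuck, the same count shows that the partial counterexample is
spurious. Only the objectors survive.
\end{enumerate}
A round costs at most $N+3t$ queries, and there are fewer than $2^{s+1}$
candidates of at most $s$ bits to be halved.

As an example, let $P(\bar x,y)$ and $Q(\bar x,z)$ be two call-free procedures
that compute the parity of $j$ bits, and let the error be that they disagree.
Every proof must summarize $P$ exactly, and this takes $2^j$ clauses. So every
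run of \alg{RecMC} whose summary facts are clauses infers at least $2^j$ facts.
As a circuit, the proof has $s=O(j\log j)$ bits, and $t=3$. Thus \alg{BndVote}
makes $O(j\log j)$ queries, without reading the bodies of $P$ and $Q$.

\section{Preliminaries}
\label{sec:prelims}

Fix a structure $I$ that has a decidable theory and in which every element is
named by a ground term. Examples are the Booleans and Linear Rational and Integer
Arithmetic (LRA and LIA). Appendix~\ref{app:main} explains how to pass to an
arbitrary decidable theory. Formulas may also contain propositional variables.
Logarithms are binary.

\head{Programs}
A program $\Prg$ has $N$ procedures. A procedure $P$ has at most $k$ parameters
$\bar v_P$, counting inputs and outputs, local variables $\bar\ell_P$, and a body
\[
  \gamma_P(\bar v_P,\bar\ell_P)\ \land\
  \bigwedge\nolimits_j \big(e_j\Rightarrow \Sigma_{Q_j}(\bar a_j)\big).
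\]
Here $\gamma_P$ is quantifier-free, $\Sigma_{Q_j}(\bar a_j)$ is a call to $Q_j$,
and the propositional local $e_j$ says that the call is executed. At most $c\ge1$
calls are executed in any model of $\gamma_P$. A body in the format of~\cite{kgc}
takes this form if we replace each call by a fresh flag and allow at most $c$
flags to be true.

To check a property $\varphi$ of the main procedure, we add a parameterless
procedure $\Err$ that calls it and returns only if $\varphi$ fails. We count
$\Err$ in $N$ and in the stack depth. The call graph has $E$ edges.

An \emph{atom} is an expression $P(\bar a)$, where $\bar a$ gives values to
$\bar v_P$. Every model of $\gamma_P$ yields a \emph{step} $x\leftarrow Y$ of
$P$, where $x$ is the atom of $P$ and $Y$ is the set of atoms of the executed
calls. A \emph{constraint} is a step or an expression $\bot\leftarrow Y$. A set
$h$ of atoms \emph{violates} $x\leftarrow Y$ if $Y\subseteq h$ and $x\notin h$.
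It violates $\bot\leftarrow Y$ if $Y\subseteq h$. It is \emph{closed} if it
violates no step.

The \emph{semantics} $\Sem$ is the least closed set, that is, the set of
derivable atoms. The program is \emph{safe} if $\Err\notin\Sem$. A \emph{safety
proof} is a closed set that omits $\Err$. The \emph{diameter} is the least $d$,
possibly infinite, such that each atom of $\Sem$ can be derived using at most $d$
distinct steps.

\head{Bounded safety}
For a bound $n$, we attach a \emph{level} in $\{0,\dots,n\}$ to every atom. In a
step, the level $b$ of the caller and the levels $b_j$ of the executed calls must
satisfy
\[
  b_j=b-1 \text{ for all } j \quad(\textit{stack bound}),
  \qquad\text{or}\qquad
  1+\textstyle\sum_j b_j\le b \quad(\textit{length bound}).
\]
The first is the bound of~\cite{kgc}. The second limits the \emph{length} of an
execution, which is its number of procedure activations. In both cases levels
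decrease strictly along steps. We write $\Sem_n$ for the set of derivable
levelled atoms, and call $g=(\Err,n)$ the \emph{goal}. \emph{Bounded safety}
means $g\notin\Sem_n$. A \emph{bounded proof} is a closed set of levelled atoms
that omits $g$. The summary facts with which \alg{RecMC} establishes bounded
safety form such a set.

Let $\tau(b)=1+c+\dots+c^b$ for a stack bound and $\tau(b)=b$ for a length bound.
For an atom $z$ of level $b$ put $\tau(z)=\tau(b)$. Every step $z\leftarrow Y$
satisfies
\begin{equation}\label{eq:weight}
  \tau(z)\ \ge\ 1+\textstyle\sum_{y\in Y}\tau(y).
\end{equation}

A \emph{partial counterexample} is a pair $(X,F)$ of sets of \emph{expanded} and
\emph{open} atoms that is obtained from $(\emptyset,\{g\})$ by finitely many
\emph{expansions}. An expansion picks $z\in F$ and a step $z\leftarrow Y$, and
passes to
\[
  X'=X\cup\{z\},\qquad F'=(F\cup Y)\setminus X'.
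\]
The pair is a \emph{counterexample} if $F=\emptyset$, and it is \emph{spurious}
if $F\not\subseteq\Sem_n$. An integer $t\ge1$ is a \emph{call bound} if every
counterexample has $|X|\le t$. By~\eqref{eq:weight}, expansions do not increase
$|X|+\sum_{z\in F}\tau(z)$, so $\tau(n)$ is a call bound. For a Boolean Program,
so is $(n+1)N2^k$.

A set $h$ of levelled atoms is \emph{adequate} if it is closed and no spurious
$(X,F)$ has $F\subseteq h$. The set $\Sem_n$ is always adequate. When bounded
safety holds, the adequate sets are exactly the bounded proofs. Indeed,
$(\emptyset,\{g\})$ is then spurious, so an adequate set omits $g$. Conversely, a
closed set that contains $F$ contains $X\cup F\ni g$, by induction on levels.

\head{Languages and queries}
A \emph{language} assigns to each bit string $w$ a set of levelled atoms. The set
is given by formulas $w_P(\bar v_P,b)$, one per procedure, that are computable
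from $w$; the level $b$ is written with propositional variables. We call $w$ a
\emph{description} of the set and identify the two when convenient. Where there
are no levels, we use $b=0$.

In the \emph{standard language}, $w$ encodes a Boolean circuit. Its inputs are
bits of the level, bits of the index of the procedure, and atomic formulas over
the parameters. Coefficients are written in binary and, for LIA, moduli in unary.
Ill-formed strings describe $\emptyset$. If $I$ admits quantifier elimination,
every $\Sem_n$ has a standard description. In any case, it has a description in
the language of all first-order formulas.

A \emph{local query} asks the SMT oracle for a model of $\gamma_P\land\Phi$, for
one procedure $P$ and a formula $\Phi$ chosen by the algorithm. The oracle
returns any model, or reports that there is none. An algorithm is \emph{modular}
if it accesses the formulas $\gamma_P$ only through local queries.

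\section{Model Checking Recursive Programs by Voting}
\label{sec:algo}

We now describe \alg{VoteMC} and \alg{BndVote}, and state their soundness and
complexity. The pseudo-code is in Fig.~\ref{fig:algo}.

\begin{figure}[t]
\small
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$\alg{VoteMC}(\Prg)$\\
\>\textbf{for} pairs $(t,s)$ of powers of two, by nondecreasing $W=(N+ct)s$:\\
\>\>resume \alg{Saturate} for $W$ queries; \textbf{if} it finishes, \textbf{return} its answer\\
\>\>run $\alg{Stage}(\alg{BndRound},t,s)$ for length bound $t$; \textbf{if} UNSAFE, \textbf{return} it\\
\>\>run $\alg{Stage}(\alg{IndRound},t,s)$ without levels; \textbf{if} SAFE, \textbf{return} it\\[4pt]
$\alg{BndVote}(\Prg,n,t)$\\
\>\textbf{for} $s=1,2,4,\dots$: run $\alg{Stage}(\alg{BndRound},t,s)$; \textbf{return} its answer, if any\\[4pt]
$\alg{Stage}(\alg{Round},t,s)$\\
\>start with no recorded constraints\\
\>\textbf{while} $V=\{w : |w|\le s,\ w \text{ violates no recorded constraint}\}$ is nonempty:\\
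\>\>choose a committee $h_1,\dots,h_r$ from $V$\\
\>\>run \alg{Round}; \textbf{return} its answer, if any\\[4pt]
$\alg{Prune}(\theta)$\\
\>$A\gets\{1,\dots,r\}$\\
\>\textbf{for} each procedure $P$:\\
\>\>\textbf{while} some step of $P$ is violated by $h_i$ for at least $\theta$ indices $i\in A$:\\
\>\>\>record the step and delete these indices from $A$\\[4pt]
$\alg{BndRound}$\\
\>$\alg{Prune}(r/(2t))$\\
\>\textbf{if} $q(\{g\})>r/2$: \textbf{return} SAFE\\
\>$(X,F)\gets(\emptyset,\{g\})$\\
\>\textbf{while} $F\neq\emptyset$:\\
\>\>pick $z\in F$\\
\>\>\textbf{if} $|X|<t$ and an expansion at $z$ has $q(F')\le r/2$: $(X,F)\gets(X',F')$\\
\>\>\textbf{else}: record $\bot\leftarrow F$ and end the round without an answer\\
\>\textbf{return} UNSAFE\\[4pt]
$\alg{IndRound}$\\
\>$\alg{Prune}(r/(2ct))$\\
\>$H\gets\{x\neq\Err : q(\{x\})\le r/(2c)\}$\\
\>\textbf{if} $H$ violates some step $x\leftarrow Y$: record $\bot\leftarrow Y$; \textbf{else}: \textbf{return} SAFE
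\end{tabbing}
\caption{The algorithms. After \alg{Prune}, $q(Z)=|\{i\in A: Z\not\subseteq h_i\}|$.}
\label{fig:algo}
\end{figure}

\head{Main loop}
\alg{VoteMC} tries increasing guesses for $t$ and $s$. For each guess it looks
first for a counterexample and then for a safety proof. Between guesses it runs
\alg{Saturate}, the usual tabulation of a set $\rho$ of reachable atoms.
Initially $\rho$ is empty and all procedures are on a worklist. \alg{Saturate}
takes a procedure $P$ on the list and asks for a step $x\leftarrow Y$ of $P$ that
$\rho$ violates. If there is one, it adds $x$ to $\rho$ and the callers of $P$ to
the list. Otherwise it removes $P$ from the list. It answers UNSAFE when
$\Err\in\rho$, and SAFE when the list is empty.

\head{Bounded safety}
A \emph{stage} maintains the set $V$ of descriptions of at most $s$ bits that
have not been refuted. Each of its rounds works with a \emph{committee}, which is
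a list of members of $V$. In this section the committee is all of $V$.
Section~\ref{sec:sampling} replaces it by a small sample.

The number $q(Z)$ counts the remaining members that object to $Z$. Each search
for a step of a given procedure is one local query. The formula $\Phi$
instantiates the members on the parameters and on the arguments of the calls,
relates the levels, and counts with an adder circuit. For an expansion it also
fixes the parameters to $z$ and compares the calls with the atoms of $X$. So both
algorithms are modular.

\head{Unbounded safety}
\alg{IndRound} tests whether the atoms with few objectors form a safety proof.
The constraint it records on failure is justified only if the program is safe and
has diameter at most $t$. A wrong guess wastes a stage but cannot cause a wrong
answer.

\head{Soundness and complexity}
All proofs are in the Appendix.

\begin{theorem}\label{thm:sound}
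\alg{VoteMC} is sound, and yields a counterexample or a safety proof with each
answer. If $t$ is a call bound, \alg{BndVote} is sound. If moreover
$t\ge\tau(n)$ and it answers SAFE, then
$\{z: q(\{z\})\le\tau(z)\,r/(2t)\}$ is a bounded proof.
\end{theorem}

Every round without an answer halves the committee, and no round refutes an
adequate set. This gives our main result.

\begin{theorem}\label{thm:bounded}
Fix a language and a stack or length bound $n$. Let $t$ be a call bound, and
suppose that some adequate set has a description of at most $s\ge1$ bits. Then
$\alg{BndVote}(\Prg,n,t)$ decides bounded safety with at most $5(N+3t)s$ local
queries.
\end{theorem}

The guarantees of \alg{VoteMC} below hold simultaneously. It is told neither $t$
nor $s$.

\begin{theorem}\label{thm:main}
Fix a language, let $t,s\ge1$, and let $W=(N+ct)s$.
\begin{enumerate}
\item[(a)] Suppose that $t$ is a power of two, that $\Prg$ has a counterexample
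of length at most $t$, and that some adequate set for the length bound $t$ has a
description of at most $s$ bits. Then \alg{VoteMC} answers UNSAFE within
$O(W\log W)$ local queries.
\item[(b)] Suppose that $\Prg$ is safe, that its diameter is at most $t$, and
that $\Sem$ has a description of at most $s$ bits. Then \alg{VoteMC} answers SAFE
within $O(W\log W)$ local queries.
\item[(c)] If $\Prg$ is a Boolean Program, \alg{VoteMC} terminates within
$O((N+E)2^k)$ local queries.
\end{enumerate}
\end{theorem}

By (a), \alg{VoteMC} is refutationally complete whenever the language describes
every $\Sem_n$. For a theory with quantifier elimination, this holds with
quantifier-free facts and queries, although the algorithm never eliminates a
quantifier. The bound in (c) is smaller than $N^2 2^{2k}$ by a factor of order at
least $2^k$. For $E=O(N)$ it is the square root of that bound.

\section{Sampled Committees}
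\label{sec:sampling}

With all of $V$ as the committee, queries have size exponential in $s$. We avoid
this by sampling, as Bshouty et al.~\cite{bcgkt} did for the halving algorithm.
The solver sees the sample before it chooses its models. Hence the sample must
represent $V$ for \emph{every} list of constraints that a round could record. For
Booleans and Linear Arithmetic, short descriptions can tell only exponentially
many such lists apart, so polynomially many independent uniform members of $V$
suffice. They are drawn with a SAT oracle, on formulas that involve the recorded
constraints but not the program.

\begin{theorem}\label{thm:sampling}
Let $I$ be the Booleans, LRA or LIA, with the standard language. With the sampled
committees of Appendix~\ref{app:sampling}, Theorem~\ref{thm:sound} holds
unchanged. The bounds of Theorems~\ref{thm:bounded} and~\ref{thm:main} hold in
expectation, up to a constant factor.

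Suppose also that the values returned by the SMT oracle have at most $B$ bits.
Under the hypotheses of Theorem~\ref{thm:bounded}, the size of the queries of
\alg{BndVote} and its expected running time, relative to the SMT and SAT oracles,
are polynomial in $|\Prg|$, $\log(n+2)$, $t$, $s$ and $B$. For \alg{VoteMC}, they
are polynomial in $|\Prg|$, $B$ and the applicable bound of
Theorem~\ref{thm:main}. The proofs returned satisfy the same size bounds without
the dependence on $B$.
\end{theorem}

For instance, consider a propositional transition system, where $c=1$ and $N$ is
constant. Suppose that some sequence of frames, in the sense of IC3~\cite{ic3},
proves safety up to depth $n\ge1$ and is described by a circuit of $s$ bits. Then
a sequence of polynomial size is found with an expected $O(ns)$ one-step queries,
in expected polynomial time relative to a SAT oracle.

\section{Lower Bounds}
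\label{sec:lower}

Let $T\ge2$ be a power of two, and write $[T]=\{0,\dots,T-1\}$. For
$G\subseteq[M]\times[T]$, let $\Prg_G$ be the following Boolean Program, where
$a\in[M]$ and $1\le j<2T$:
\begin{align*}
\Err:&\quad \text{choose } a \text{ and call } \All(a,1),\\
\All(a,j):&\quad \text{if } j<T \text{, call } \All(a,2j) \text{ and } \All(a,2j+1);
           \text{ else call } \Leaf(a,j-T),\\
\Leaf(a,i):&\quad \text{return only if } (a,i)\in G.
\end{align*}
It is unsafe exactly if $G$ contains a whole \emph{row} $\{a\}\times[T]$. Safety
coincides with bounded safety for the stack bound $n=\log T+2$, and $t=3T$ is a
call bound. In the next two theorems, an algorithm is any modular algorithm that
decides the safety of all the programs $\Prg_G$. It may be randomized with zero
error, and its computation is unrestricted. The oracle returns the first model in
a fixed order.

\begin{theorem}\label{thm:lower}
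Let $T\ge512$, let $m\ge\log T$ be an integer, and put $M=mT$, $t=3T$ and
$s=100m$. There is a language for which every algorithm makes at least $ts/4000$
local queries in expectation on some $\Prg_G$ that has diameter $O(\log(mT))$ and
a safety proof of $s$ bits. The same string describes a bounded proof.
\end{theorem}

Thus the product $ts$ in Theorem~\ref{thm:bounded} is optimal up to a constant
factor. With $T=2^m$, we also see that Theorem~\ref{thm:main}(b) becomes false if
$\Sem$ is replaced by an arbitrary safety proof. The language in
Theorem~\ref{thm:lower} is built for the purpose. For the standard language we
lose a polylogarithmic factor.

\begin{theorem}\label{thm:lowerstd}
For all $M\ge1$ and $T$, every algorithm makes at least $M(T-1)/2$ local queries
in expectation on some safe $\Prg_G$ of diameter at most $3T$ whose semantics has
a standard description of $O(M\log^3(MT))$ bits. The same number of queries is
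needed if each row has its own copies of $\All$ and $\Leaf$. This gives a lower
bound of $\Omega(N2^k)$ for Boolean Programs with $E=O(N)$.
\end{theorem}

These bounds do not apply to algorithms that read the bodies, as interpolation
and MBP do. For those, a reduction in the spirit of~\cite{fiss} gives a
conditional limit. Take $M=1$ and let $\Leaf$ test $\exists\bar\ell\,
\psi(i,\bar\ell)$. The program is safe exactly if $\exists i\,\forall\bar\ell\,
\neg\psi$, and it then has a standard proof of size polynomial in $n$. So
expected time polynomial in $|\Prg|$, $n$ and $s$ alone, with a SAT oracle, would
imply $\Sigma_2^p=\mathrm{RP}^{\mathrm{NP}}$.

\section{Related Work}

The tabulation of summaries is due to Reps, Horwitz and Sagiv~\cite{rhs} and, for
Boolean Programs, to Ball and Rajamani~\cite{bebop}. \alg{Saturate} is a ground,
query-based form of it. GPDR~\cite{gpdr} and \alg{RecMC}~\cite{kgc} extend
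IC3~\cite{ic3} to procedures and theories. We take the program model, levelled
summary facts and iterative deepening from~\cite{kgc}. Refutational completeness
by itself is known. Tsukada and Unno~\cite{tu22,tu24} obtain it for variants of
PDR and \alg{Spacer}, and Weiser, Esen and R\"ummer~\cite{wer} for fair
constrained resolution. Bounded problems can also be solved by unrolling and
interpolation~\cite{rhk}. That approach is not modular, and it does not relate
the size of its solution to that of the smallest one.

The closest complexity results are those of Feldman and coauthors. Our query
model is a relative of their Hoare-query model~\cite{fiss}. It differs in
allowing procedures and constraints that relate a caller to its callees. Their
exponential lower bound concerns unbounded invariants, so it is consistent with
Theorem~\ref{thm:bounded}. Their polynomial bounds under the \emph{fence
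condition}~\cite{fence,monotone} use bounded model checking queries, and cover
classes such as monotone formulas and decision trees. Chen et al.~\cite{chlr}
learn a regular set of reachable states with a number of queries polynomial in
the size of its automaton and of the counterexamples. Theorem~\ref{thm:main}(b)
shares their idea of aiming at the exact semantics, but needs no reachability
oracle.

Learning from implications is the subject of ICE and
Horn-ICE~\cite{ice,hornice}. Halving~\cite{littlestone} and its implementation by
sampling with an NP oracle~\cite{bcgkt} are classical. The product $ts$ resembles
the bound of Aho, Ullman and Yannakakis~\cite{auy} on deterministic communication
by the product of two certificate sizes. The thresholds in
Theorem~\ref{thm:sound} resemble the rounding of a fractional cut by distance
labels. We are not aware of an earlier query bound for bounded safety that is
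linear in the size of an arbitrary proof.

\section{Conclusion}

Given a call bound $t$, bounded safety can be decided with $O((N+t)s)$ local
queries, where $s$ is the size of the smallest adequate summary facts. For
modular algorithms the term $ts$ cannot be improved in general. Whether the term
$Ns$ is necessary remains open. We have not implemented the algorithms, and
uniform sampling of circuits is unlikely to be practical. Soundness, however,
holds for any committee. It would be interesting to draw committees from the
lemmas of an existing solver, and to combine voting with symbolic reachability
facts, which can represent many calls at once.

\begin{thebibliography}{99}
\bibitem{auy} A.~V. Aho, J.~D. Ullman, M.~Yannakakis. On notions of information
transfer in VLSI circuits. STOC, 1983.
\bibitem{bebop} T.~Ball, S.~K. Rajamani. Bebop: A symbolic model checker for
Boolean programs. SPIN, 2000.
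\bibitem{bgp} M.~Bellare, O.~Goldreich, E.~Petrank. Uniform generation of
NP-witnesses using an NP-oracle. Inf. Comput. 163(2), 2000.
\bibitem{ic3} A.~R. Bradley. SAT-based model checking without unrolling. VMCAI,
2011.
\bibitem{bcgkt} N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, C.~Tamon.
Oracles and queries that are sufficient for exact learning. J. Comput. Syst.
Sci. 52(3), 1996.
\bibitem{chlr} Y.-F. Chen, C.-D. Hong, A.~W. Lin, P.~R\"ummer. Learning to prove
safety over parameterised concurrent systems. FMCAD, 2017.
\bibitem{hornice} P.~Ezudheen, D.~Neider, D.~D'Souza, P.~Garg, P.~Madhusudan.
Horn-ICE learning for synthesizing invariants and contracts. OOPSLA, 2018.
\bibitem{fiss} Y.~M.~Y. Feldman, N.~Immerman, M.~Sagiv, S.~Shoham. Complexity and
information in invariant inference. POPL, 2020.
\bibitem{fence} Y.~M.~Y. Feldman, M.~Sagiv, S.~Shoham, J.~R. Wilcox. Learning the
boundary of inductive invariants. POPL, 2021.
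\bibitem{monotone} Y.~M.~Y. Feldman, S.~Shoham. Invariant inference with provable
complexity from the monotone theory. SAS, 2022.
\bibitem{ice} P.~Garg, C.~L\"oding, P.~Madhusudan, D.~Neider. ICE: A robust
framework for learning invariants. CAV, 2014.
\bibitem{harizanov} V.~S. Harizanov. Pure computable model theory. Handbook of
Recursive Mathematics, vol.~1, 1998.
\bibitem{gpdr} K.~Hoder, N.~Bj{\o}rner. Generalized property directed
reachability. SAT, 2012.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. J. Amer. Statist. Assoc. 58, 1963.
\bibitem{kgc} A.~Komuravelli, A.~Gurfinkel, S.~Chaki. SMT-based model checking
for recursive programs. CAV, 2014. arXiv:1405.4028.
\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes
abound: A new linear-threshold algorithm. Machine Learning 2, 1988.
\bibitem{rhs} T.~Reps, S.~Horwitz, M.~Sagiv. Precise interprocedural dataflow
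analysis via graph reachability. POPL, 1995.
\bibitem{rhk} P.~R\"ummer, H.~Hojjat, V.~Kuncak. The relationship between Craig
interpolation and recursion-free Horn clauses. arXiv:1302.4187, 2013.
\bibitem{tu22} T.~Tsukada, H.~Unno. Software model-checking as cyclic-proof
search. POPL, 2022.
\bibitem{tu24} T.~Tsukada, H.~Unno. Inductive approach to Spacer. PLDI, 2024.
\bibitem{wer} J.~Weiser, Z.~Esen, P.~R\"ummer. Symbolic execution of constrained
Horn clauses. arXiv:2610.03345, 2026.
\end{thebibliography}

\appendix

\section{Soundness (Proof of Theorem~\ref{thm:sound})}

We begin with two lemmas. They hold for every committee, with or without repeated
members.

\begin{lemma}[Pruning]\label{lem:prune}
$\alg{Prune}(\theta)$ records at most $r/\theta$ steps and makes at most
$N+r/\theta$ queries. Afterwards, every step is violated by fewer than $\theta$
members in $A$. If all atoms of $Z$ are derivable from one set of at most $t$
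steps, then $q(Z)\le t\theta$.
\end{lemma}
\begin{proof}
A satisfiable query deletes at least $\theta$ indices, and there is one
unsatisfiable query per procedure. After that query, every step of the procedure
has fewer than $\theta$ violators in $A$. This remains true as $A$ shrinks.
Finally, a member that violates none of the given steps contains $Z$. So each
member counted by $q(Z)$ violates one of them.\qed
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Let $t$ be a call bound, and consider \alg{BndRound} after \alg{Prune}. Let
$(X,F)$ be a partial counterexample that is not spurious, and let $z\in F$. Then
$|X|<t$, $q(F)\le r/2$, and some expansion at $z$ has $q(F')\le r/2$.
\end{lemma}
\begin{proof}
Every atom of $\Sem_n$ has a step whose premises lie in $\Sem_n$. Expand $z$ by
such a step, obtaining $(X',F')$, and go on expanding open atoms in the same way.
All open atoms stay in $\Sem_n$. Each expansion replaces an open atom by finitely
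many of lower level, so the process ends in a counterexample $(X^*,\emptyset)$.
Thus $|X|<|X^*|\le t$ and $F\cup F'\subseteq X^*$.

Each atom of $X^*$ was expanded by one step, whose premises are in $X^*$ and have
lower levels. By induction on levels, $X^*$ is derivable from these $|X^*|$
steps. Lemma~\ref{lem:prune} with $\theta=r/(2t)$ gives $q(X^*)\le r/2$. The
claim follows because $q$ is monotone.\qed
\end{proof}

\head{Main proof}
If \alg{BndRound} answers UNSAFE, the steps it has chosen derive $g$, by
induction on levels. Suppose that $t$ is a call bound and $g\in\Sem_n$. Then
Lemma~\ref{lem:complete}, applied to $(\emptyset,\{g\})$, gives
$q(\{g\})\le r/2$. So the round does not answer SAFE.

Now let $t\ge\tau(n)$, and suppose that the round answers SAFE. Put
$\theta=r/(2t)$ and $H=\{z:q(\{z\})\le\tau(z)\theta\}$. Since
$q(\{g\})>t\theta\ge\tau(g)\theta$, we have $g\notin H$. Consider a step
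$z\leftarrow Y$ with $Y\subseteq H$. A member that omits $z$ either violates the
step or omits an atom of $Y$. By Lemma~\ref{lem:prune} and~\eqref{eq:weight},
\[
  q(\{z\})\ \le\ \theta+\sum_{y\in Y}q(\{y\})
  \ \le\ \theta\Big(1+\sum_{y\in Y}\tau(y)\Big)\ \le\ \tau(z)\theta .
\]
Hence $H$ is closed.

\alg{IndRound} answers SAFE only after checking that its set $H$, which omits
$\Err$, is closed. \alg{Saturate} adds only derivable atoms to $\rho$. A new atom
of $P$ can create violations only in steps of the callers of $P$. Hence $\rho$
violates no step of a procedure outside the worklist, and it is closed when the
list is empty.\qed

\section{Complexity of BndVote (Proof of Theorem~\ref{thm:bounded})}

\begin{lemma}[Halving]\label{lem:half}
\alg{BndRound} makes at most $N+3t$ queries, and \alg{IndRound} at most $2N+2ct$.
If a round gives no answer, at most $r/2$ members of its committee satisfy all
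the constraints that it records.
\end{lemma}
\begin{proof}
In \alg{BndRound}, \alg{Prune} makes at most $N+2t$ queries. The loop makes at
most one for each value of $|X|<t$. In \alg{IndRound}, \alg{Prune} makes at most
$N+2ct$ queries, and the test of $H$ at most $N$.

A member outside $A$ violates a recorded step. Let $\bot\leftarrow Z$ be the last
recorded constraint. Exactly $q(Z)$ members in $A$ satisfy it. In \alg{BndRound}
we have $Z=F$, and $q(F)\le r/2$ is an invariant of the loop. In \alg{IndRound}
we have $Z\subseteq H$ and $|Z|\le c$, so
$q(Z)\le\sum_{y\in Z}q(\{y\})\le r/2$.\qed
\end{proof}

\begin{lemma}[Survival]\label{lem:survive}
If $t$ is a call bound, an adequate set satisfies every constraint recorded by
\alg{BndRound}. If $\Prg$ is safe and has diameter at most $t$, then $\Sem$
satisfies every constraint recorded by \alg{IndRound}.
\end{lemma}
\begin{proof}
Both sets are closed, so they satisfy the recorded steps. When \alg{BndRound}
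records $\bot\leftarrow F$, the pair $(X,F)$ is spurious by
Lemma~\ref{lem:complete}. So no adequate set contains $F$.

In \alg{IndRound}, Lemma~\ref{lem:prune} gives $q(\{x\})\le r/(2c)$ for all
$x\in\Sem$. As $\Err\notin\Sem$, it follows that $\Sem\subseteq H$. If $H$
violates $x\leftarrow Y$, then $x\notin\Sem$, and therefore
$Y\not\subseteq\Sem$.\qed
\end{proof}

\head{Main proof}
A stage with parameter $s'$ starts with $|V|<2^{s'+1}$. By Lemma~\ref{lem:half},
it has at most $s'+1$ rounds. Let $J=\lceil\log s\rceil$. In the stage with
$s'=2^J$, the set $V$ never becomes empty, by Lemma~\ref{lem:survive}. So this
stage, if it is reached, returns an answer. The total number of rounds is at most
$\sum_{j=0}^J(2^j+1)=2^{J+1}+J\le5s$, and each makes at most $N+3t$ queries.\qed

\section{Complexity of VoteMC (Proof of Theorem~\ref{thm:main})}
\label{app:main}

By Lemma~\ref{lem:half}, a stage for a pair $(t,s)$ has at most $s+1\le2s$
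rounds, each with at most $3(N+ct)$ queries. So the iteration for a pair of
weight $W=(N+ct)s$ makes at most $13W$ queries. At most $j+1$ pairs have their
weight in $(2^{j-1},2^j]$, because $t\le2^j$ and $t$ determines $s$. Hence the
iterations of weight at most $W$ make $O(W\log W)$ queries in total. Rounding $t$
and $s$ up to powers of two multiplies $W$ by at most four.

(a) For the length bound $t$, the number $t=\tau(t)$ is a call bound. In the
\alg{BndRound} stage for $(t,s)$, the set $V$ never becomes empty, by
Lemma~\ref{lem:survive}. So this stage answers. By soundness, the answer is
UNSAFE.

(b) In the same way, $\Sem$ survives the \alg{IndRound} stage for $(t,s)$, which
therefore answers SAFE.

(c) \alg{Saturate} makes at most $N2^k$ satisfiable queries. Each unsatisfiable
query removes a procedure from the worklist, and there are at most $N+E2^k$
insertions. So it finishes within $Q=N+(N+E)2^k$ queries. An iteration runs its
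stages only after \alg{Saturate} has made $W$ further queries. Hence the total is
at most $13Q$.\qed

\head{Arbitrary decidable theories}
Let safety be required in all models of a decidable, possibly incomplete theory,
as in~\cite{kgc}. By the effective completeness theorem (see~\cite{harizanov}),
from a formula satisfiable in the theory one can compute a model of both that has
a decidable elementary diagram. Tag every atom other than those of $\Err$ with
such a model, and take the steps of all these models together. No procedure calls
$\Err$, so a derivation stays within one model. The existence of an execution
with a given call tree is a first-order sentence, so these models suffice for
both safety and bounded safety.

A query that mentions no earlier values is answered by the decision procedure,
together with such a model. An expansion at a tagged atom is answered inside its
model. Descriptions are interpreted in all models at once, and $\Sem_n$ is
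described by the existential formulas obtained by inlining. We omit
\alg{Saturate}. The other proofs above use only the system of steps. So
Theorems~\ref{thm:sound}, \ref{thm:bounded} and~\ref{thm:main}(a,b) hold in this
setting too.

\section{Sampled Committees (Proof of Theorem~\ref{thm:sampling})}
\label{app:sampling}

We use two published results. By Hoeffding's inequality~\cite{hoeffding}, the
average of $r$ independent variables with values in $[0,L]$ falls below its mean
by $\varepsilon$ or more with probability at most $\exp(-2r\varepsilon^2/L^2)$.
By~\cite{bgp}, for every NP relation there is an algorithm with a SAT oracle
that, given an instance with a witness, outputs a uniformly distributed witness
in expected polynomial time.

Fix a stage with parameters $t$ and $s$. Call two atoms \emph{equivalent} if no
description of at most $s$ bits separates them. Take $n=0$ if there are no
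levels.

\begin{lemma}[Few Classes]
There are at most $2^D$ equivalence classes, where
$D=\lceil\log(N(n+1))\rceil+k(s+3+s\lceil\log s\rceil)$.
\end{lemma}
\begin{proof}
Fix the procedure and the level. In the Boolean case there are at most $2^k$
atoms. In Linear Arithmetic, the descriptions mention $\mu<2^{s+1}$ comparisons
in total. Let $f(\mu,k)$ be the largest number of sign vectors of $\mu$ affine
functions on $\mathbb{Q}^k$. A new hyperplane splits into three each cell that it
crosses, and these cells induce distinct cells on the hyperplane. So
$f(\mu,k)\le f(\mu-1,k)+2f(\mu-1,k-1)$, which gives
$f(\mu,k)\le\sum_{i\le k}\binom{\mu}{i}2^i\le(2\mu+1)^k\le2^{k(s+3)}$. All moduli
are at most $s$. Hence the divisibility constraints depend only on the residues
of the parameters modulo $s!$, which take at most $s^{sk}$ values.\qed
\end{proof}

Put $\Lambda=10c^2t(D+2)$. The committee consists of $r=8(\Lambda+1)$ independent
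uniform members of $V$.

\begin{lemma}[Progress]
Given any history, a round answers or shrinks $V$ to at most $3/4$ of its size
with probability at least $1/2$, whatever the oracle does.
\end{lemma}
\begin{proof}
Write each constraint as its conclusion, its premises and a separator, replacing
atoms by their classes. \alg{BndRound} records at most $2t$ steps and one
constraint with at most $1+ct$ premises. \alg{IndRound} records at most $2ct+1$
constraints with at most $c$ premises each. In both cases we obtain a word of
length at most $10c^2t$. With $\bot$, the separator and a padding symbol, the
alphabet has at most $2^{D+2}$ letters. So there are at most $2^\Lambda$ words.
The word determines which members of $V$ satisfy the constraints.

Fix a word that more than $3/4$ of $V$ satisfies. The probability that at most
$r/2$ members of the committee satisfy it is at most $e^{-r/8}$. The probability
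that this happens for some such word is at most $2^\Lambda e^{-\Lambda-1}<1/2$.
Suppose that it happens for none, and that the round gives no answer. By
Lemma~\ref{lem:half}, at most $r/2$ members satisfy the recorded word. So at most
$3/4$ of $V$ does.\qed
\end{proof}

\head{Main proof}
Theorem~\ref{thm:sound} and Lemma~\ref{lem:survive} do not depend on the choice
of the committee. Since $(4/3)^3>2$, a stage has at most $3(s+1)$ rounds that
make progress. Its number of rounds is therefore dominated by a sum of $3(s+1)$
geometric variables of mean two. Replacing $s+1$ by $6(s+1)$ in the preceding
proofs gives the query bounds in expectation.

Each query of a round consists of one body, $r$ circuits for the caller and for
each call, counting circuits, and at most $t$ ground atoms. Each proof returned
by a round is a threshold circuit over $r$ descriptions. Membership in $V$ is
decidable in time polynomial in $s$ and the length of the recorded constraints.
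So one SAT call tests whether $V$ is empty, and~\cite{bgp} samples from it. Each
round adds polynomially many bits to the constraints, and every fixed moment of
the number of rounds is polynomial in $s$. Hence a stage takes expected time
polynomial in $|\Prg|$, $\log(n+2)$, $t$, $s$ and $B$.

Finally, \alg{BndVote} never passes the stage $2^{\lceil\log s\rceil}$. In
\alg{VoteMC}, the weights of the iterations that run their stages, and the number
of queries of \alg{Saturate}, are bounded as in Appendix~\ref{app:main},
regardless of the random choices.\qed

\section{Lower Bounds (Proofs of Theorems~\ref{thm:lower} and~\ref{thm:lowerstd})}

Only queries about $\Leaf$ depend on $G$. Such a query determines a set $Z$ of
pairs, namely those for which $\Phi$ is satisfiable. The oracle returns the first
pair of $Z\cap G$, if any. It sets the auxiliary variables as a fixed function of
the query and this pair.

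We simulate the oracle by scanning $Z$ in order until a member of $G$ is found,
\emph{probing} each pair whose membership is not yet known. A probe is
\emph{positive} if the pair is in $G$, and \emph{negative} otherwise. There are
finitely many $G$. So almost every choice of the random bits yields a
deterministic algorithm that is correct for all $G$. Such an algorithm has two
properties.
\begin{enumerate}
\item[(P1)] Each query causes at most one positive probe.
\item[(P2)] On a safe program, it makes a negative probe in every row. Otherwise
we could add that whole row to $G$ without changing the run, and the answer would
be wrong.
\end{enumerate}

For $\eta\colon[M]\to[T]$, call the pairs $(a,\eta(a))$ \emph{holes}. Let
$h_\eta$ contain all atoms except $\Err$, the atoms $\Leaf(a,\eta(a))$, and the
atoms $\All(a,j)$ with $j$ on the path from $1$ to $T+\eta(a)$ in the binary
tree. If $G$ contains no hole, $h_\eta$ is a safety proof. Repeated on all
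levels, it is a bounded proof.

\head{Proof of Theorem~\ref{thm:lower}}
Let $R$ be a uniformly random subset of $[M]\times[T]$, independent of $\eta$.
Let $G$ be $R$ without the holes of $\eta$. A \emph{strategy} is a decision tree
that probes exactly $M$ distinct pairs. Let $\xi$ be the number of holes that it
probes.

\smallskip\noindent\emph{Step 1: if $\eta$ is uniform, every strategy has
$\Pr[\xi\le40m]\ge0.9$.}
Given the results so far, all unprobed positions of a row are equally likely to
be its hole. So a probe in a row with at most $T/2$ earlier probes hits the hole
with probability at most $2/T$. At most $2M/T$ rows receive more than $T/2$
probes, and each has one hole. Thus $\mathbb{E}\,\xi\le4M/T=4m$, and Markov's
inequality applies.

\smallskip\noindent\emph{Step 2: there are maps $\eta_u$, for $u\in\{0,1\}^s$,
such that every strategy has $\Pr[\xi\le40m]\ge0.8$ when $\eta=\eta_u$ and $u$ is
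uniform.}
A \emph{transcript} $\pi$ is a list of $M$ distinct pairs with their results.
Let $\xi(\pi,\eta)$ be the number of holes in it. Put
$L_\pi(\eta)=2^{\xi(\pi,\eta)}$ if $\xi(\pi,\eta)\le40m$ and no hole is marked
positive, and $L_\pi(\eta)=0$ otherwise. For a fixed strategy and a fixed $\eta$,
\begin{equation}\label{eq:leaves}
  \Pr\nolimits_R[\xi\le40m]\ =\ 2^{-M}\sum\nolimits_\pi L_\pi(\eta),
\end{equation}
where $\pi$ ranges over the $2^M$ leaves of the strategy.

Draw the $2^{100m}$ maps $\eta_u$ independently and uniformly. We have
$0\le L_\pi\le2^{40m}$. So the average of $L_\pi(\eta_u)$ over $u$ falls below
the mean of $L_\pi$ by $0.1$ or more with probability at most
$\exp(-2^{20m}/50)$. Since $T\le2^m$ and $M\le2^{2m}$, the number of transcripts
is at most $(2MT)^M\le\exp(2^{4m})$. Hence some choice of the maps avoids this
event for all transcripts. Step~1 and~\eqref{eq:leaves} give the claim.

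In the language, $u$ describes $h_{\eta_u}$ on every level, and all other strings
describe $\emptyset$. From now on $\eta=\eta_u$ with $u$ uniform.

\smallskip\noindent\emph{Step 3: counting queries.}
Turn a correct deterministic algorithm into a strategy by cutting off, or
padding, its probes at $M$. Our programs are safe, so by (P2) no padding occurs
on them. Given $\eta$ and the membership in $R$ of the earlier probes, the next
probe lies in $R$ with probability $1/2$. So the number of probes in $R$ is
binomial, and it is below $M/4$ with probability at most $e^{-M/8}<0.1$. A probe
in $R$ is positive unless it is a hole. By Step~2 and (P1), with probability at
least $0.7$ the algorithm makes at least $M/4-40m\ge M/8$ queries.

\smallskip\noindent\emph{Step 4: the diameter.}
An atom $\All(a,j)$ with $\lambda$ leaves below $j$ is derivable with probability
at most $2^{-\lambda}$, and its derivation has fewer than $3\lambda$ steps. There
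are fewer than $2MT$ such atoms. So with probability at least $0.9$ the diameter
is at most $3\log(20MT)$.

With probability at least $0.6$, the events of Steps~3 and~4 both occur.
Averaging over the random bits of the algorithm, we find a program of this
diameter on which the expected number of queries is at least
$0.6\,M/8=ts/4000$.\qed

\head{Proof of Theorem~\ref{thm:lowerstd}}
Let $\eta$ be uniform, and let $G$ consist of all pairs except the holes. The
semantics is $h_\eta$, restricted to arguments in range. A table for $\eta$ and a
prefix test compute it with $O(M\log^2(MT))$ gates, hence with $O(M\log^3(MT))$
bits. No atom needs more than $3T$ steps.

By (P2), a correct deterministic algorithm probes every hole. Fix the holes
outside a row $a$. Until it meets the hole of row $a$, the algorithm probes this
row in a fixed order, in which the position of the hole is uniform. So it makes
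at least $(T-1)/2$ positive probes in the row, in expectation. Sum over the rows,
apply (P1), and average over the random bits.

If each row has its own procedures, without the parameter $a$, then every query
is confined to one row and the argument is unchanged. In that case $N=2M+1$,
$E=O(N)$ and $2^k=2T$.\qed

\end{document}
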